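\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\usepackage{enumitem,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\title{\textbf{Attainable orders of inverse-free Heun-type iterative methods for approximating inverse matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-step root-finding method with a damped Newton predictor of length $a>0$ and a real rational weight function of $f'(x)/f'(y)$ yields an inverse-free iteration for $A^{-1}$ exactly when the weight is a polynomial. Cordero, Rani and Torregrosa recently reached orders four and five in this way with Heun's step $a=2/3$. We study the highest order $p_a(m)$ that a weight of degree at most $m$ can reach if the iteration must converge whenever $\|I-AX_0\|_2<1$. There are four regimes. For $a\le\sqrt2-1$, $p_a(m)=m+2$. For $\sqrt2-1<a<1$, the ratio $p_a(m)/m$ tends to a limit strictly between $0$ and $1$, so convergent Heun-type schemes of arbitrarily high order exist. For the full Newton step $a=1$, $p_1(m)\sim\pi^{-1}\log m\,\log\log m$. For each $a>1$ the order is bounded independently of $m$, and we find the asymptotic size of this barrier as $a\downarrow1$. For Heun's step we also give explicit convergent schemes of least degree for every order up to twelve.
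\end{abstract}

\section{Introduction}\label{sec:intro}

Many iterations for the inverse of a non-singular matrix $A$ are obtained by applying a scalar root-finding method to $f(x)=1/x-A$. Write $E_n=I-AX_n$ for the residual. Newton's method gives the scheme of Schulz \cite{Schulz},
\[
X_{n+1}=X_n(I+E_n).
\]
It uses only matrix products and converges whenever $\|E_0\|<1$. These two properties are the usual requirements on its successors.

In 2011, Li et al.\ \cite{Li} obtained from Homeier's method the cubic scheme
\[
X_{n+1}=X_n\Big[I+\tfrac12E_n\big(I+(I+E_n)^2\big)\Big],
\]
and in 2024 Cordero et al.\ \cite{CSTV} extended it to a family by means of a weight function. In 2026, Cordero, Rani and Torregrosa \cite{CRT} replaced the full Newton predictor by Heun's predictor of length $2/3$. Their family $BR(\beta)$ has order at least four and converges for all $\|E_0\|<1$ when $\beta\in[25/16,5/2]$. The member $\beta=25/16$ has order five. They observe that not every admissible weight gives an inverse-free scheme.

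All these methods come from the class
\begin{equation}\label{eq:scalar}
y_n=x_n-a\frac{f(x_n)}{f'(x_n)},\qquad
x_{n+1}=x_n-H(\eta_n)\frac{f(x_n)}{f'(x_n)},\qquad
\eta_n=\frac{f'(x_n)}{f'(y_n)},
\end{equation}
studied in \cite{Singh} with the variable $1/\eta_n$. It is natural to ask whether order five is the end, and whether the step $2/3$ matters once the method is used on matrices.

The Kung--Traub bound \cite{KT}, recently proved by Colbrook \cite{Colbrook}, limits \eqref{eq:scalar} to order four on general functions, but it does not apply to one particular $f$. Babajee \cite{Babajee} and Ahmad \cite{Ahmad} obtained arbitrarily high local order on quadratic equations by fitting the Taylor coefficients of a weight. The same idea works locally for $1/x-A$. The difficulty is to keep convergence for all $\|E_0\|<1$. A rational weight takes the same value at the residuals $E$ and $-2/a-E$, so its behavior on the unit disc is repeated on a mirror disc. The two discs are disjoint for $a<1$, tangent for $a=1$, and overlapping for $a>1$.

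Let $p_a(m)$ be the highest order of a scheme in this class that has a real polynomial weight of degree at most $m$ and converges whenever $\|E_0\|_2<1$. Our main result, Theorem~\ref{thm:main}, is the following description.
\begin{center}
\begin{tabular}{ll}
\toprule
Predictor step & Highest order\\
\midrule
$0<a\le\sqrt2-1$ & $p_a(m)=m+2$\\[2pt]
$\sqrt2-1<a<1$ (includes Heun) & $p_a(m)\sim\kappa(a)\,m$ as $m\to\infty$, with $0<\kappa(a)<1$\\[2pt]
$a=1$ (Homeier) & $p_1(m)\sim\pi^{-1}\log m\,\log\log m$ as $m\to\infty$\\[2pt]
$a>1$ & $\sup_m p_a(m)<\infty$\\
\bottomrule
\end{tabular}
\end{center}
The last supremum is asymptotic to $\log\frac1{a-1}\big/\sqrt{8(a-1)}$ as $a\downarrow1$. Thus order $p$ needs a weight of degree proportional to $p$ with Heun's predictor, and of degree $\exp\big((\pi+o(1))p/\log p\big)$ with Newton's.

The convergence proof in \cite{CRT} rests on the residual polynomial having non-negative coefficients, as in the arbitrary-order class of \cite{CST}. We show that for every $0<a<1$ this stronger property is also compatible with an order proportional to the degree. Outside the class \eqref{eq:scalar}, hyperpower methods already reach every order. Our results concern what the two-step construction can achieve, and we make no claim about the number of matrix products, for which see \cite{CT,Sao}.

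Section~\ref{sec:prelim} collects definitions and classical tools. Section~\ref{sec:weights} describes the inverse-free weights and treats the Taylor weights. Section~\ref{sec:families} constructs convergent schemes of high order. Section~\ref{sec:dynamics} derives matching upper bounds from the basin of attraction of the root. Section~\ref{sec:examples} gives explicit examples.

\section{Preliminaries on the iterative schemes}\label{sec:prelim}

We write $\D$ for the open unit disc and $[E^n]g$ for the coefficient of $E^n$ in $g$. Consider an iteration $X_{n+1}=X_n\Gamma(E_n)$ with a polynomial $\Gamma$. Its residuals satisfy $E_{n+1}=\phi(E_n)$, where $\phi(E)=1-(1-E)\Gamma(E)$. In particular $\phi(1)=1$.

\begin{definition}[Order]
The order $p$ is the multiplicity of the zero of $\phi$ at $0$. Thus $\|E_{n+1}\|\le C\|E_n\|^p$ when $\|E_n\|\le1$. We always assume $p\ge2$.
\end{definition}

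\begin{definition}[Convergent and positive schemes]
The scheme is \emph{convergent} if $X_n\to A^{-1}$ for every non-singular complex matrix $A$, of any size, and every $X_0$ with $\|I-AX_0\|_2<1$. It is \emph{positive} if all coefficients of $\phi$ are non-negative.
\end{definition}

Positivity is the condition $w=1$ in \cite[Theorem 3]{CRT}.

\begin{lemma}\label{lem:conv}
A scheme is convergent if and only if $\D$ lies in the basin of attraction of $0$ under $\phi$. In that case $X_n\to A^{-1}$ whenever all eigenvalues of $E_0$ lie in $\D$. A scheme with $|\phi|\le1$ on the unit circle is convergent. In particular, positive schemes are convergent.
\end{lemma}

\begin{proof}
Necessity follows from $1\times1$ matrices. The iterates of $\phi$ tend to $0$ locally uniformly on the basin, so Cauchy's formula gives $E_n\to0$ when the spectrum of $E_0$ lies in the basin. If $|\phi|\le1$ on the circle, Schwarz's lemma gives $|\phi(E)|\le|E|^p$ on $\D$.
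\end{proof}

We use the following classical results; see \cite{Duren,Gaier,Ransford}.
\begin{itemize}
\item \textbf{Koebe.} If $g$ is univalent on $\D$ and $g(0)=0$, then $g(\D)$ contains the disc $|w|<|g'(0)|/4$, and
\[
|g(v)|\le\frac{|g'(0)|\,|v|}{(1-|v|)^2},\qquad \Big|\frac{vg'(v)}{g(v)}\Big|\le\frac{1+|v|}{1-|v|}.
\]
\item \textbf{Runge.} A function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set.
\item \textbf{Bernstein and Walsh.} Let $K$ be a non-degenerate continuum with connected complement, and let $\Phi$ map its exterior conformally onto $|w|>1$, fixing $\infty$. A polynomial $q$ of degree at most $n$ satisfies $|q|\le|\Phi|^n\max_K|q|$ outside $K$. Also, $\max_{\overline\D}|q'|\le n\max_{\overline\D}|q|$.
\end{itemize}
We also need a standard consequence of the Faber expansion, with its dependence on $r$ made explicit.

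\begin{lemma}\label{lem:faber}
Let $K$ and $\Phi$ be as above, and let $F$ be holomorphic on $K\cup\{|\Phi|<r\}$, with $|F|\le M$ and $r>1$. For each $n$ there is a polynomial of degree at most $n$ that differs from $F$ on $K$ by at most $eM\sum_{j>n}(2j+1)r^{-j}$.
\end{lemma}

\begin{proof}
On $K$ we have the Faber expansion $F=\sum_j\alpha_jF_j$, with $\deg F_j=j$ and $|\alpha_j|\le Mr^{-j}$ \cite{Gaier}. For $z\in K$, the function $g(v)=1/(\Phi^{-1}(1/v)-z)$ is univalent on $\D$ and vanishes at $0$. The generating function of the Faber polynomials reads $vg'(v)/g(v)=\sum_jF_j(z)v^j$. Koebe's bound and Cauchy's estimate on $|v|=j/(j+1)$ give $|F_j(z)|\le e(2j+1)$.
\end{proof}

\section{Inverse-free weight functions}\label{sec:weights}

Let $a>0$, and let $H$ be a real rational function with $H(1)=1$. For $f(x)=1/x-A$ and $E=1-Ax$ we have $f/f'=-xE$. Hence $y=x(1+aE)$ and $\eta=(1+aE)^2$, and the matrix form of \eqref{eq:scalar} is
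\begin{equation}\label{eq:matrix}
X_{n+1}=X_n\Big[I+E_nH\big((I+aE_n)^2\big)\Big].
\end{equation}
It is called inverse-free if the bracket is a polynomial in $E_n$.

\begin{proposition}
The scheme \eqref{eq:matrix} is inverse-free if and only if $H$ is a polynomial.
\end{proposition}

\begin{proof}
If $\eta_0\in\mathbb C$ is a pole of $H$, the equation $(1+aE)^2=\eta_0$ has a non-zero solution, which is a pole of the bracket. The converse is clear.
\end{proof}

From now on, a \emph{scheme} is \eqref{eq:matrix} with a real polynomial $H$ such that $H(1)=1$, and its \emph{degree} is $\deg H$. Then
\[
\phi(E)=E\,\psi(E),\qquad \psi(E)=1-(1-E)H\big((1+aE)^2\big).
\]
We denote by $p_a(m)$ the highest order of a convergent scheme of degree at most $m$. Clearly $2\le p_a(m)\le2m+2$. Throughout,
\[
z=1+aE,\qquad \eta=z^2,\qquad b=1+a,\qquad T=b^2-1,\qquad u=\frac{\eta-1}{T}=\frac{E(2+aE)}{2+a}.
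\]
Note that $|u|\le1$ and $|b+z|\ge2$ for $|E|\le1$.

The next lemma reduces the study of schemes to that of even polynomials.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For a scheme of order $p\ge3$ and degree at most $m$, define its \emph{kernel}
\[
Q(z)=-\frac{d^2}{dz^2}\big[(b+z)\psi\big].
\]
Then $Q$ is a real even polynomial of degree at most $2m$. It vanishes to order at least $p-3$ at $z=1$, and
\begin{equation}\label{eq:mass}
\int_0^1Q(z)\,dz=1.
\end{equation}
\item Let $Q$ be a real even polynomial that satisfies \eqref{eq:mass} and vanishes to order at least $k\ge1$ at $z=1$. Put
\begin{equation}\label{eq:eps}
\varepsilon(E)=-a^2\int_0^E(E-s)\,Q(1+as)\,ds.
\end{equation}
Let $P(u)$ be a real polynomial divisible by $u^k$, with $P(1)=2b-\varepsilon(1)$. Then
\begin{equation}\label{eq:psi}
\psi=\frac{\varepsilon(E)+P(u)}{b+z}
\end{equation}
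belongs to a scheme of order at least $k+1$ and degree at most $\max\{\frac12\deg Q,\ \deg P-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $1-E=(b-z)/a$, every scheme satisfies
\[
(b+z)\psi=z+V(z^2),\qquad V(\eta)=b-\frac{b^2-\eta}{a}H(\eta).
\]
The derivative of $z+V(z^2)$ equals $1$ at $z=0$. For $p\ge3$ it vanishes at $z=1$. This proves (i).

In (ii), as a function of $z$, the polynomial $\varepsilon$ has second derivative $-Q$, and its first derivative at $z=0$ equals $1$ by \eqref{eq:mass}. Hence $\varepsilon-z$ is even, and $V=\varepsilon-z+P(u)$ is a polynomial in $\eta$. Evaluating at $E=1$ gives $V(b^2)=b$. Therefore $H=a(b-V)/(b^2-\eta)$ is a polynomial that obeys the stated degree bound and produces \eqref{eq:psi}. Finally, $\psi=O(E^k)$.
\end{proof}

\subsection{Particular choice of weight functions}

Near $E=0$ we have $\psi=(1-E)(h-H)$, where
\[
h(\eta)=\frac{a}{b-\sqrt\eta}=\sum_{k\ge0}h_k(\eta-1)^k .
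\]
So a scheme has order at least $p$ exactly when $H-h=O((\eta-1)^{p-1})$. We call $H_m=\sum_{k\le m}h_k(\eta-1)^k$ the \emph{Taylor weight} of degree $m$. With $\tau=\eta-1$ we have $(T-\tau)h=a(b+\sqrt{1+\tau})$, and hence
\begin{equation}\label{eq:hk}
h_k=\frac{a}{T^{k+1}}\Big(b+\sum_{j=0}^k\binom{1/2}{j}T^j\Big),\qquad Th_k-h_{k-1}=a\binom{1/2}{k}\quad(k\ge1).
\end{equation}

\begin{theorem}\label{thm:taylor}
Let $0<a\le\sqrt2-1$ or $a=2/3$. Then $H_m$ gives a scheme of order $m+2$, and every other weight of degree at most $m$ gives a lower order. For $a\le\sqrt2-1$ this scheme is positive for all $m$. For $a=2/3$ it is positive if and only if $m\le10$.
\end{theorem}

\begin{proof}
We first find the signs of the $h_k$. If $a\le\sqrt2-1$, then $T\le1$. The terms with $j\ge1$ in \eqref{eq:hk} alternate, start with a positive term and decrease in modulus. So all $h_k$ are positive.

For $a=2/3$, write $h_k=3\nu_k/4^k$, and let $C_k$ be the Catalan numbers. Then \eqref{eq:hk} becomes $4\nu_k=9\nu_{k-1}+(-1)^{k-1}C_{k-1}$, with $\nu_0=1/3$. This gives
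\begin{equation}\label{eq:nu}
(\nu_1,\dots,\nu_{12})=(1,\,2,\,5,\,10,\,26,\,48,\,141,\,210,\,830,\,652,\,5666,\,-1948).
\end{equation}
Moreover $16\nu_{k+2}=81\nu_k+(-1)^{k+1}(4C_{k+1}-9C_k)$, and $4C_{k+1}>9C_k$ for $k\ge2$. Hence $(-1)^{k+1}h_k>0$ for $k\ge11$. In both cases no $h_k$ vanishes, which proves the claims about the order.

Next, $[E^n]\tau^k=a^n2^{2k-n}\binom{k}{n-k}$. For $n\ge1$, put $d_{n,k}=[E^n](1-E)\tau^k$. This number vanishes unless $(n-1)/2\le k\le n$. Comparing consecutive coefficients of $\tau^k$ shows that in this range it has the sign of $a(2k-n+1)-2(n-k)$. Thus
\[
d_{n,k}\le0\ \text{ for }k\le k_n,\qquad d_{n,k}\ge0\ \text{ for }k>k_n,\qquad k_n=\frac{(a+2)n-a}{2b}.
\]
Since $(1-E)h=1$, the weight $H_m$ gives
\begin{equation}\label{eq:twosums}
[E^n]\psi=-\sum_{k\le m}h_kd_{n,k}=\sum_{m<k\le n}h_kd_{n,k}.
\end{equation}
Suppose that all $h_k$ are positive. If $m\le k_n$, the first expression is non-negative, and otherwise the second one is. This settles $a\le\sqrt2-1$.

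For $a=2/3$ and $m\le10$, the first expression again covers $m\le k_n=(4n-1)/5$. Otherwise $4n\le5m$. Then either $n\le11$, and the second expression has only non-negative terms, or $(m,n)=(10,12)$. In the last case it equals
\[
h_{11}d_{12,11}+h_{12}d_{12,12}=\frac{8\cdot5666-1948}{3^{11}}>0.
\]
For $m\ge11$, the highest and lowest non-zero coefficients of $\psi$ have the signs of $h_m$ and $h_{m+1}$, and one of these is negative.
\end{proof}

\section{Families of convergent matrix schemes}\label{sec:families}

Theorem~\ref{thm:main} will show that the Taylor weights stop being convergent for large $m$ when $a>\sqrt2-1$. We therefore use Lemma~\ref{lem:kernel}(ii), with $Q$ a normalized power of a polynomial. This adapts the familiar approximation of the sign function by normalized integrals of $(1-z^2)^q$, which underlies the polynomial sign iterations in \cite{KL}.

Since $\psi(1)=1$, the inequality $|\psi|\le1$ has no slack at $E=1$. The next lemma deals with this point.

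\begin{lemma}\label{lem:contract}
Let $0<a\le2$, $k\ge2$ and $\theta=a/1400$. Let $Q$ be a real even polynomial that satisfies \eqref{eq:mass} and
\[
|Q(1+aE)|\le\theta k^2|E|^k\quad(|E|\le1),\qquad
|Q(1+aE)|\le\theta k^{-4}\quad(|E|\le1,\ \RE E\ge0).
\]
Then there is a convergent scheme of order at least $k+1$ and degree at most $\frac12\deg Q$.
\end{lemma}

\begin{proof}
Put $\delta=4\theta$. By \eqref{eq:eps}, $|\varepsilon|\le\delta$ on $\overline\D$. On the right half of $\overline\D$, the quantities $|\varepsilon|$, $|\varepsilon'|$ and $|\varepsilon''|$ are at most $\delta k^{-4}$. Define
\[
Y=u^k\big(\varepsilon(1)+\gamma(u-1)\big),\qquad \gamma=\frac{\varepsilon'(1)}{u'(1)}-k\,\varepsilon(1),
\]
where primes denote derivatives in $E$. Then $\varepsilon-Y$ has a double zero at $E=1$. Since $u'(1)\ge1$, we have $|Y|\le5\delta k^{-3}$ on $\overline\D$. Bernstein's inequality gives $|Y''|\le5\delta k^{-3}(2k+2)^2\le80\delta$ there.

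Let $|E|=1$ and $s=|1-E|^2$. If $\RE E\ge0$, Taylor's formula gives $|\varepsilon-Y|\le41\delta s$. If $\RE E<0$, then $s\ge2$ and $|\varepsilon-Y|\le6\delta$, so the same bound holds.

Apply Lemma~\ref{lem:kernel}(ii) with $P=2bu^k-Y$. Since $\deg Q\ge2k$, the degree is at most $\frac12\deg Q$. We have
\[
\psi=\frac{2bu^k}{b+z}+\frac{\varepsilon-Y}{b+z},\qquad
\Big|\frac{2bu^k}{b+z}\Big|^2=\frac{(1-\alpha_1s)^k}{1-\alpha_2s},
\]
where $\alpha_1=2a/(2+a)^2$ and $\alpha_2=a(2+a)/(4b^2)$. For $a\le2$ we have $\alpha_1\ge\alpha_2$ and $\alpha_1\ge a/8$. So the first term of $\psi$ has modulus at most $(1-\alpha_1s)^{1/2}\le1-as/16$. The second has modulus at most $21\delta s\le as/16$. Hence $|\psi|\le1$ on the circle, and Lemma~\ref{lem:conv} applies.
\end{proof}

\subsection{Predictor steps $0<a<1$}

For $0<a<1$, let
\[
K_a=\{(1+aE)^2:\ |E|\le1\}.
\]
The map $g(w)=2w+w^2$ is univalent on $\D$, and $\RE(wg'/g)>0$ there. So $K_a$ is a closed Jordan region, strictly starlike about $1$. It does not meet $[0,(1-a)^2)$.

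\begin{definition}\label{def:kappa}
Let $\kappa(a)$ be the supremum of $k/n$ over all real polynomials $\Lambda(\eta)$ of degree at most $n$ that vanish to order at least $k\ge1$ at $\eta=1$ and satisfy
\begin{equation}\label{eq:kappa}
\max_{[0,1]}|\Lambda|>\max_{K_a}|\Lambda|.
\end{equation}
\end{definition}

This is an extremal problem for incomplete polynomials in the sense of Lorentz \cite{Lorentz}. By Runge's theorem, there are real polynomials with $\Lambda(1)=0$ and $\Lambda(0)=1$ that are as small as we wish on $K_a$. Hence $0<\kappa(a)\le1$.

\begin{theorem}\label{thm:linear}
Let $0<a<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\liminf_{m\to\infty}p_a(m)/m\ge\kappa(a)$.
\item There is a constant $C_a$ such that, for every $p\ge2$, some positive scheme has order at least $p$ and degree at most $C_ap$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\Lambda$ as in Definition~\ref{def:kappa}, scaled so that $\max_{K_a}|\Lambda|=1$. For even $q$, put
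\begin{equation}\label{eq:power}
Q(z)=\frac{\Lambda(z^2)^q}{Z},\qquad Z=\int_0^1\Lambda(z^2)^q\,dz.
\end{equation}
By \eqref{eq:kappa}, $Z$ grows exponentially with $q$. By Schwarz's lemma, $|Q(1+aE)|\le|E|^{kq}/Z$ on $\overline\D$. For all large even $q$, Lemma~\ref{lem:contract} therefore gives $p_a(nq)>kq$. Since $p_a$ is non-decreasing, (i) follows.

(ii) Put $c=2/a>2$ and $\lambda=c+1$. Then $u=E(c+E)/\lambda$ and $b+z=a(\lambda+E)$. Choose a real polynomial $\Lambda$ with $\Lambda(1)=0$, $\Lambda(0)=1$ and $|\Lambda|\le1/(4\lambda)$ on $K_a$. Define $Q$ by \eqref{eq:power}, with $q$ large and even. Since $\Lambda\ge1/2$ near $0$, the product $2^qZ$ is bounded below. Hence $|\varepsilon|\le\lambda^{-q}$ on $\overline\D$ for large $q$.

Let $M=\deg\varepsilon=2q\deg\Lambda+2$, and let $J$ be the set of even integers in $[q,M]$. Apply Lemma~\ref{lem:kernel}(ii) with
\[
P=\gamma\sum_{k\in J}u^k,\qquad \gamma=\frac{2b-\varepsilon(1)}{|J|}.
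\]
Here $\gamma\ge1/M$ and $\gamma|J|\le5$. The scheme has order greater than $q$ and degree less than $M$. It remains to prove that it is positive.

Since $(c+E)^2-1=(\lambda+E)(c-1+E)$, for even $k$ we have
\[
\frac{u^k}{\lambda+E}=B_k+\frac{(E/\lambda)^k}{\lambda+E},\qquad
B_k=\lambda^{-k}E^k(c-1+E)\sum_{0\le j<k/2}(c+E)^{2j}.
\]
Therefore
\[
a\psi=\gamma\sum_{k\in J}B_k+\Theta,\qquad
\Theta=\frac{\varepsilon+\gamma\sum_{k\in J}(E/\lambda)^k}{\lambda+E}.
\]
The $B_k$ have non-negative coefficients. The function $\Theta$ is a difference of polynomials, so it is a polynomial. It involves only the powers $E^n$ with $q\le n<M$. Its modulus on $\overline\D$ is at most $3\lambda^{-q}$, and so are the moduli of its coefficients.

Coefficient by coefficient, $B_k\ge\lambda^{-2}E^2(1+E)u^{k-2}$ and $u\ge cE/\lambda$. For $q\le n<M$, it follows that
\[
[E^n]\sum_{k\in J}B_k\ \ge\ \lambda^{-2}[E^n]\frac{E^2(1+E)u^{q-2}}{1-u^2}\ \ge\ c^{q-2}\lambda^{-q}v_{n-q},
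\qquad v_j=[E^j]\frac{1+E}{1-u^2}.
\]
Every $v_j$ is positive. The only pole of $(1+E)/(1-u^2)$ in $\overline\D$ is a simple pole at $1$, so $v_j$ tends to a positive limit. Thus $v_*=\inf_jv_j>0$, and
\[
[E^n](a\psi)\ge\lambda^{-q}\big(c^{q-2}v_*/M-3\big).
\]
This is positive for large $q$, because $M=O(q)$.
\end{proof}

\subsection{Predictor steps $a\ge1$}

Now the discs $|z\mp1|\le a$ meet. We write $D_a$ for their union, and put $p_a^*=\sup_mp_a(m)$.

\begin{theorem}\label{thm:neck}
We have
\[
p_1(m)\ge\frac{1-o(1)}{\pi}\log m\,\log\log m\quad(m\to\infty),\qquad
p_a^*\ge(1-o(1))\frac{\log\frac1{a-1}}{\sqrt{8(a-1)}}\quad(a\downarrow1).
\]
\end{theorem}

\begin{proof}
Fix $0<\delta<1$. Let $\rho>0$ be small, and let $1\le a<a_1:=\sqrt{1+\rho^2}$. On the plane slit along $\pm i[\rho,\infty)$, define
\[
S(z)=\frac{\sqrt{\rho^2+z^2}}{a_1},\qquad F=\frac{1-S}{1+\delta S},
\]
with $\RE S>0$. The function $F$ is even, holomorphic and real on the real axis. It satisfies $F(1)=0$ and $|F|\le1/\delta$. The slits do not meet $D_a$.

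\emph{Step 1: bounds for $F$.} Let $z=1+a_1v$ with $|v|=1$, and put $\mu=\RE v+1/a_1$. Then $S^2=1+2v/a_1+v^2=2\mu v$, so
\[
4(\RE S)^2=2|S|^2+2\RE S^2=4\big(|\mu|+\mu^2-\mu/a_1\big)\ge4\mu^2=|S|^4.
\]
This says that $|1-S|\le1$. By the maximum principle, the same holds for $|z-1|\le a_1$. Hence $|F|\le1$ on $D_a$.

On $D_a\cap\{\RE z\ge1\}$ we have $S=z+O(\rho^2)$, so $|F|\le(1+\delta/2)^{-1}$ there for small $\rho$. On $[0,1]$ we have $0<S\le\rho+z$, so $F\ge1-(1+\delta)(\rho+z)$.

\emph{Step 2: from an approximation of $F$ to a scheme.} Suppose that a polynomial $L$ approximates $F$ on $D_a$ with error at most $\rho^2/2$. Average it over the symmetries $z\mapsto-z$ and complex conjugation, and subtract its value at $1$. We may then assume that $L$ is real and even, that $L(1)=0$, and that $|L-F|\le\rho^2$ on $D_a$.

Let $q$ be the largest even integer not exceeding $(1-\delta)\rho^{-1}\log(1/\rho)$. Put $Q=L^q/Z$, with $Z=\int_0^1L^q$. Since $q\rho^2\to0$, integrating over $[0,1/q]$ alone gives
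\[
Z\ge\frac{c_0}{q}e^{-(1+\delta)q\rho}\ge\frac{c_0}{q}\rho^{1-\delta^2}
\]
for a constant $c_0>0$. By Schwarz's lemma, $|L(1+aE)|^q\le(1+\rho^2)^q|E|^q\le2|E|^q$ on $\overline\D$. Hence
\[
|Q(1+aE)|\le\frac{2\rho^{\delta^2}}{c_0\,q\rho}\,q^2|E|^q=o(1)\,q^2|E|^q .
\]
On the right half of $\overline\D$ we have $|Q(1+aE)|\le Z^{-1}(1+\delta/3)^{-q}=o(q^{-4})$. So, for small $\rho$, Lemma~\ref{lem:contract} gives a convergent scheme of order greater than $q$ and degree at most $\frac12q\deg L$.

\emph{Step 3: the case $a>1$.} Define the small number $\rho$ by $a^2=1+\rho^2-\rho^3$, so that $\rho\sim\sqrt{2(a-1)}$. Runge's theorem provides $L$. Hence $p_a^*>q$, and letting $\delta\to0$ proves the second claim.

\emph{Step 4: the case $a=1$.} The map $z\mapsto1/z$ sends the exterior of $D_1$ onto the strip $|\RE w|<1/2$. So the exterior conformal map of $D_1$ is
\begin{equation}\label{eq:Phi}
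\Phi(z)=\cot\frac{\pi}{2z}.
\end{equation}
On the slits, $|\Phi|\ge r:=\coth(\pi/(2\rho))$, and $\sigma:=\log r\ge2e^{-\pi/\rho}$. Apply Lemma~\ref{lem:faber} with $n=\lceil2\pi\rho^{-1}e^{\pi/\rho}\rceil$. The error is at most
\[
\frac e\delta\Big(\frac{2n+1}{\sigma}+\frac2{\sigma^2}\Big)e^{-n\sigma}=O\big(\rho^{-1}e^{-2\pi/\rho}\big)=o(\rho^2).
\]
The resulting scheme has degree at most $qn/2\le\rho^{-3}e^{\pi/\rho}$. Given a large $m$, define $\rho$ by $\rho^{-3}e^{\pi/\rho}=m$. Then $1/\rho\sim\pi^{-1}\log m$ and $p_1(m)>q$. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Convergence for generalized inverses}

All the schemes above also compute generalized inverses from the usual starting values.

\begin{proposition}
A convergent scheme of order $p$ converges with order at least $p$
\begin{enumerate}[label=\textup{(\roman*)}]
\item to $A^\dagger$ from $X_0=\alpha A^*$, if $A\ne0$ and $0<\alpha<2/\|A\|_2^2$;
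\item to $A^D$ from $X_0=\alpha A^l$, if $A$ is square, $l\ge\operatorname{ind}(A)$, and $|1-\alpha\lambda^{l+1}|<1$ for every non-zero eigenvalue $\lambda$ of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the singular value decomposition in (i) and the core-nilpotent decomposition in (ii). In the corresponding bases, $A=\operatorname{diag}(A_1,A_2)$ with $A_1$ non-singular, and the required inverse is $\operatorname{diag}(A_1^{-1},0)$. By induction, $X_n=\operatorname{diag}(Y_n,0)$, where $Y_n$ follows the same scheme for $A_1$. The eigenvalues of $I-A_1Y_0$ lie in $\D$, so Lemma~\ref{lem:conv} applies.
\end{proof}

\section{Dynamical analysis and order barriers}\label{sec:dynamics}

A convergent scheme need not reduce the residual at every step, so we cannot assume $|\phi|\le1$ on $\D$. The basin of attraction supplies a substitute.

\subsection{The immediate basin of the root}

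\begin{lemma}\label{lem:basin}
Let $Q$ be the kernel of a convergent scheme of order $p\ge3$ and degree at most $m$. For $x=1-|E|>0$,
\begin{equation}\label{eq:Qbound}
|Q(1+aE)|\le Cp^2e^{-px}\big(1+(px)^{-4}\big).
\end{equation}
Moreover, $|Q(1+aE)|\le Cm^4$ on $\overline\D$. The constant $C$ depends only on $a$, and it can be chosen uniformly for $1\le a\le2$.
\end{lemma}

\begin{proof}
Let $B$ be the immediate basin of $0$ under the polynomial $\phi$. It is bounded, and simply connected by the maximum principle. It contains $\D$, omits the fixed point $1$, and satisfies $\phi(B)\subset B$.

Let $g:\D\to B$ be a Riemann map with $g(0)=0$. Since $1\notin B$, Koebe's theorem gives $|g'(0)|\le4$. The function $g^{-1}\circ\phi$ maps $\D$ into itself and vanishes to order $p$ at $0$, so its modulus is at most $|E|^p$. Hence
\[
|\psi(E)|\le\frac{4|E|^{p-1}}{(1-|E|^p)^2}\qquad(E\in\D).
\]
Consider the circle of radius $\frac12\min(x,1/p)$ about $E$. Its points $E'$ satisfy $|E'|^{p-1}\le e^{3/2}e^{-px}$ and $1-|E'|^p\ge\frac14\min(px,1)$. Cauchy's estimate for the second derivative gives \eqref{eq:Qbound}.

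Since $p\le2m+2$, taking $x=1/(2m)$ gives a bound $Cm^4$ on $|E|=1-1/(2m)$. As $\deg Q\le2m$, passing to $|E|=1$ costs at most a factor $(1-1/(2m))^{-2m}\le4$.
\end{proof}

For $a\ge1$, the bound \eqref{eq:Qbound} shows that the integral \eqref{eq:mass} must come from a small neighborhood of $z=0$. The next lemma limits how much that neighborhood can contribute.

\begin{lemma}\label{lem:neckupper}
Consider a sequence of convergent schemes with steps $a\in[1,2]$, orders $p\ge3$ and kernels $Q$. Suppose that there are numbers $\rho\to0$ and a constant $C_0>0$ such that $|Q(z)|\le p^2e^{C_0/\rho}$ for $|z|\le\rho$. Then
\[
p\le(1+o(1))\,\rho^{-1}\log(1/\rho).
\]
\end{lemma}

\begin{proof}
Put $N=p\rho$. We may discard the terms with $N<\log(1/\rho)$, so that $N\to\infty$. Consider the subharmonic functions
\[
U(w)=\frac1N\log\frac{|Q(\rho w)|}{p^2}.
\]

\emph{Step 1: away from the imaginary axis.} For $\RE z\ge0$,
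\[
1-\frac{|z-1|}{a}\ \ge\ 1-|z-1|\ \ge\ \frac{1-|z-1|^2}{2}\ =\ \RE z-\frac{|z|^2}{2}.
\]
The kernel is even, and the right side of \eqref{eq:Qbound} decreases in $x$. So \eqref{eq:Qbound} bounds $|Q(z)|$ with $x$ replaced by $|\RE z|-|z|^2/2$, whenever this number is positive. Consequently,
\begin{equation}\label{eq:U1}
U(w)\le-|\RE w|+o(1)\quad\text{uniformly on compact subsets of }\{\RE w\ne0\}.
\end{equation}

\emph{Step 2: in the unit disc.} Let $|w|\le1$. If $|\RE w|\ge\rho$, the same bound gives $NU(w)\le C+4\log(1/|\RE w|)$. The rest of the disc has area at most $4\rho$, and there $NU\le C_0/\rho$ by hypothesis. So the area integral of $\max(U,0)$ over $\D$ is $O(1/N)$. The sub-mean value inequality gives
\begin{equation}\label{eq:U2}
U(w)\le o(1)\quad\text{uniformly on compact subsets of }\D.
\end{equation}

\emph{Step 3: the maximum principle.} Fix $0<\delta<1/16$, and let
\[
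\Omega=\{|w|<1/\delta\}\setminus\{|\RE w|\le\delta,\ |\IM w|\ge1-\delta\}.
\]
The function $R(w)=\RE\sqrt{1+w^2}$ is harmonic near $\overline\Omega$. Write $w=\sinh(\sigma+i\vartheta)$ with $|\vartheta|<\pi/2$. Then
\[
|\RE w|=\sinh|\sigma|\cos\vartheta,\qquad \IM w=\cosh\sigma\sin\vartheta,\qquad R(w)-|\RE w|=e^{-|\sigma|}\cos\vartheta .
\]
On $|w|=1/\delta$ we have $e^{-|\sigma|}\le\delta$. On the rest of $\partial\Omega$ we have $|\RE w|\le\delta$ and $|\IM w|\ge1-\delta$. There, if $\sinh|\sigma|\ge\sqrt\delta$, then $\cos\vartheta\le\sqrt\delta$. Otherwise $\sin^2\vartheta\ge(1-\delta)^2/(1+\delta)\ge1-3\delta$. In all cases $R-|\RE w|\le\sqrt{3\delta}$ on $\partial\Omega$.

The two horizontal segments of $\partial\Omega$ form a compact subset of $\D$, where \eqref{eq:U2} applies. On the remaining boundary $|\RE w|\ge\delta$, and \eqref{eq:U1} applies. Hence $U+R\le\delta+\sqrt{3\delta}+o(1)$ on $\partial\Omega$, and therefore on $\Omega$. Since $R\ge1$ on the real axis, eventually
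\[
|Q(z)|\le p^2e^{-(1-4\sqrt\delta)N}\qquad(0\le z\le\rho/\delta).
\]

\emph{Step 4: conclusion.} For $\rho/\delta\le z\le1$ we have $1-|E|\ge z$, so $|Q(z)|\le2Cp^2e^{-pz}$. Thus \eqref{eq:mass} gives
\[
1\le\frac{N^2}{\delta\rho}e^{-(1-4\sqrt\delta)N}+\frac{2CN}{\rho}e^{-N/\delta}.
\]
It follows that $(1-4\sqrt\delta)N\le\log(1/\rho)+2\log N+O(1)$. Now let $\delta\to0$.
\end{proof}

\subsection{The highest attainable order}

\begin{theorem}\label{thm:main}
Let $p_a(m)$ be the highest order of a scheme \eqref{eq:matrix}, with a real polynomial weight of degree at most $m$, that converges whenever $\|I-AX_0\|_2<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<a\le\sqrt2-1$, then $p_a(m)=m+2$ for all $m\ge0$.
\item If $\sqrt2-1<a<1$, then $\lim_{m\to\infty}p_a(m)/m=\kappa(a)$, and $0<\kappa(a)<1$.
\item If $a=1$, then $p_1(m)\sim\pi^{-1}\log m\,\log\log m$ as $m\to\infty$.
\item If $a>1$, then $p_a^*=\sup_mp_a(m)$ is finite, and
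\[
p_a^*\sim\frac{\log\frac1{a-1}}{\sqrt{8(a-1)}}\qquad\text{as }a\downarrow1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Theorem~\ref{thm:taylor}. The lower bounds in (ii)--(iv) are Theorems~\ref{thm:linear} and~\ref{thm:neck}. For the upper bounds, let $Q$ be the kernel of a convergent scheme of order $p$ and degree at most $m$.

(ii) Take $p=p_a(m)$, which tends to infinity with $m$, and write $Q(z)=\widetilde Q(z^2)$. By \eqref{eq:mass}, there is $\eta_0\in[0,1]$ with $|\widetilde Q(\eta_0)|\ge1$. Put $\eta_1=(1-a)^2/2$. In each of two cases we construct a polynomial that satisfies \eqref{eq:kappa}.

Suppose that $\eta_0\le\eta_1$. By Runge's theorem, there is a fixed real polynomial $\Lambda_0$ with $|\Lambda_0|\le1/2$ on $K_a$ and $|\Lambda_0|\ge1$ on $[0,\eta_1]$. Lemma~\ref{lem:basin} gives $|\widetilde Q|\le Cm^4$ on $K_a$. So $\Lambda=\widetilde Q\Lambda_0^j$ satisfies \eqref{eq:kappa} for some $j=O(\log m)$.

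Suppose that $\eta_0>\eta_1$. Put $\Lambda(\eta)=\widetilde Q\big(1+(1-\eta_1)(\eta-1)\big)$. It takes the value $\widetilde Q(\eta_0)$ at $(\eta_0-\eta_1)/(1-\eta_1)\in[0,1]$. By starlikeness, $1+(1-\eta_1)(K_a-1)$ is a fixed compact subset of the interior of $K_a$. So \eqref{eq:Qbound} shows that $\max_{K_a}|\Lambda|\to0$ as $p\to\infty$, and \eqref{eq:kappa} holds for large $m$.

In both cases $\Lambda$ vanishes to order at least $p-3$ at $1$. Hence $p-3\le\kappa(a)(m+O(\log m))$, which proves the limit.

To see that $\kappa(a)<1$, note that $T>1$, and fix $T'\in(1,T)$. The interval $J=[1+T',1+T]$ lies in $K_a$. Let $\Lambda=(\eta-1)^kL$ be as in Definition~\ref{def:kappa}. The Bernstein--Walsh inequality for $J$ gives a constant $C_1>1$, depending only on $J$, such that
\[
\max_{[0,1]}|\Lambda|\le\max_{[0,1]}|L|\le C_1^{n-k}\max_J|L|\le C_1^{n-k}(T')^{-k}\max_{K_a}|\Lambda|.
\]
By \eqref{eq:kappa}, $k/n<\log C_1/\log(C_1T')$, and this constant is less than $1$.

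(iii) Put $\rho=\pi/\log m$. By Lemma~\ref{lem:basin} and evenness, $|Q|\le Cm^4$ on $D_1$. Let $|z|\le\rho$ with $z\notin D_1$. Then $|\RE(1/z)|<1/2$, so $|\IM(1/z)|\ge1/\rho-1/2$. By \eqref{eq:Phi},
\[
|\Phi(z)|\le\coth\Big(\frac\pi2\Big(\frac1\rho-\frac12\Big)\Big)=1+O(1/m).
\]
Since $\deg Q\le2m$, the Bernstein--Walsh inequality gives $|Q|=O(m^4)=O(e^{4\pi/\rho})$ on $|z|\le\rho$. Lemma~\ref{lem:neckupper} now gives the upper bound.

(iv) For $z\in[0,1]$ we have $1-|E|\ge x_0:=1-1/a>0$. By \eqref{eq:mass} and \eqref{eq:Qbound},
\[
1\le Cp^2e^{-px_0}\big(1+(px_0)^{-4}\big).
\]
So $p$ is bounded in terms of $a$ alone.

As $a\downarrow1$, define $\rho>0$ by $a^2=1+\rho^2+\rho^3$, so that $\rho\sim\sqrt{2(a-1)}$. If $|z|\le\rho$ and $\RE z\ge0$, then $|z-1|^2\le1+\rho^2$. Hence
\[
1-|E|\ge\frac{1-|E|^2}{2}\ge\frac{\rho^3}{2a^2}.
\]
By \eqref{eq:Qbound} and evenness, $|Q|=O(p^2\rho^{-12})$ on $|z|\le\rho$. Apply Lemma~\ref{lem:neckupper} to schemes of order $p_a^*$.
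\end{proof}

\section{Examples}\label{sec:examples}

In this section $a=2/3$, $\tau=\eta-1$, and all values are exact. By \eqref{eq:nu},
\[
h=1+\tfrac34\tau+\tfrac38\tau^2+\tfrac{15}{64}\tau^3+\tfrac{15}{128}\tau^4+\cdots .
\]
Every scheme of order at least four therefore has $H(1)=1$ and $H'(1)=H''(1)=3/4$. These are the conditions of \cite[Theorem 2]{CRT} for $G=4H/(1+3\eta)$. So all these schemes come from fourth-order root-finding methods for general functions.

\begin{example}
The family $BR(\beta)$ of \cite{CRT} has the weight
\[
H=H_2+\frac{5-2\beta}{8}\,\tau^3 .
\]
This equals $H_2$ for $\beta=5/2$ and $H_3$ for $\beta=25/16$. The convergence interval found in \cite{CRT} is thus the segment between two consecutive Taylor weights. Positivity is preserved by convex combinations, so by Theorem~\ref{thm:taylor} each segment $[H_m,H_{m+1}]$ with $m\le9$ is a convergent family.
\end{example}

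\begin{example}
Put $W_n=E_n(3I+E_n)$. The weight $H_4$ gives the sixth-order scheme
\[
X_{n+1}=X_n\Big[I+E_n\Big(I+\frac{W_n}{3}+\frac{2W_n^2}{27}+\frac{5W_n^3}{243}+\frac{10W_n^4}{2187}\Big)\Big],
\]
whose residual satisfies
\[
E_{n+1}=\frac{702E_n^6+900E_n^7+465E_n^8+110E_n^9+10E_n^{10}}{2187}.
\]
The coefficients add up to $1$. Hence $\|E_{n+1}\|\le\|E_n\|^6$ whenever $\|E_n\|\le1$, in any submultiplicative norm. The weights $H_5,\dots,H_{10}$ give the corresponding inequality with orders $7,\dots,12$. For $m\ge11$ positivity fails. By Theorem~\ref{thm:main}(ii), for all sufficiently large $m$ the weight $H_m$ is not convergent at all.
\end{example}

\section{Conclusions}

The order of a convergent inverse-free scheme of the form \eqref{eq:matrix} is governed by the length of its predictor step. For $0<a<1$ it grows linearly with the degree of the weight, even under the positivity condition of \cite{CRT}. For $a=1$ it grows like $\pi^{-1}\log m\,\log\log m$, and for $a>1$ it is bounded. In particular, the Heun-type construction extends to arbitrarily high orders with weights of far smaller degree than the Homeier-type construction needs.

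Two questions remain open. The constant $\kappa(2/3)$ is characterized by Definition~\ref{def:kappa}, but we have not evaluated it. We also do not know whether positive schemes attain the ratio $\kappa(a)$ when $\sqrt2-1<a<1$.

\end{document}
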